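\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bn}{\bm{n}}
\newcommand{\mm}{\bm{m}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\pool}{\mathscr{C}_{\bn}^{\mm}}

\title{A short proof of the limit theorem for Bernstein tests\\
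of the equality of two copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The null limits of the three statistics proposed by Lyu and Belalia for
comparing two copulas are derived directly from Donsker's theorem. The
empirical Bernstein copula is written as the mean value of an ordinary
empirical distribution function at a vector of order statistics with binomial
indices. A single first-order expansion then accounts for both ranking and
smoothing, so that no limit theorem for the empirical copula process or the
quantile process, and no bias estimate, is needed. As by-products, wider ranges
of Bernstein orders are obtained for twice differentiable copulas and for the
multiplier bootstrap.
\end{abstract}

\noindent\textbf{Keywords:} Empirical Bernstein copula process, order
statistics, two-sample test, multiplier bootstrap

\section{Introduction}\label{sec:intro}

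Two populations with continuous margins have the same dependence structure when
their copulas coincide. A test of this hypothesis based on the empirical copula
of \citet{Ruschendorf1976} is due to \citet{RS2009}, and a smooth test to
\citet{NP2024}. \citet{LB2023a} worked instead with the empirical Bernstein
copula \citep{SS2004,JSV2012}. Their main result, Theorem~1 of their paper,
gives the null limits of two Cram\'er--von Mises statistics and a
Kolmogorov--Smirnov statistic.

The existing proof of that theorem has four stages. First, the unsmoothed
empirical copula process is shown to converge. \citet[Proposition~3.1]{Segers2012}
does this with Kiefer's theorem on the quantile process and a truncation near
the boundary of the cube. \citet{BV2013} do it by proving Hadamard
differentiability of an inversion map and of a composition map. Second,
smoothing this process is shown to change it negligibly
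\citep[Proposition~3.1]{SST2017}. Third, the smoothing bias is bounded through
another expansion and another truncation \citep[Proposition~3.4]{SST2017}.
Fourth, a result of \citet{GHD2013} is invoked for the statistic with a random
integrator. Later work on more general smooth estimators also starts from the
unsmoothed process \citep{KY2024a,KM2026}.

The purpose of this paper is to replace the first three stages by one short
lemma, and the fourth by one inequality. Ranking and smoothing act in the same
way: each displaces the point at which the ordinary empirical distribution
function is evaluated. We compose the two displacements and expand the copula
once. The total displacement is of order $n^{-1/2}$ in mean square, and only its
mean contributes to the limit. Apart from general facts about weak convergence,
the proof uses only Donsker's theorem for the ordinary empirical process.

The ingredients come from the papers just cited. The expansion at empirical
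quantiles is that of \citet[Equations~(3.4)--(3.5)]{Segers2012}. The binomial
representation, and the use of the small binomial variance near the boundary,
are taken from \citet{SST2017}. As in \citet{BV2013}, the analysis is done on
deterministic sequences, and arguing along convergent sequences of points is
familiar from \citet{BSV2014}. What we add is the composition, which removes the
intermediate limit theorems.

Section~\ref{sec:test} describes the statistics and states their limits.
Section~\ref{sec:mult} applies the same method to the multiplier bootstrap, and
Section~\ref{sec:concl} concludes. Proofs are collected in
Appendix~\ref{app}. The proof of the main theorem ends with
Section~\ref{pf:main} and uses nothing that comes after it.

\section{Testing procedure}\label{sec:test}

We treat independent samples first and then indicate the one change needed for
paired samples.

\subsection{Independent samples}

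Let $\bm X_1,\dots,\bm X_{n_1}$ and $\bm Y_1,\dots,\bm Y_{n_2}$ be independent
i.i.d.\ samples in $\mathbb R^d$, with continuous margins and with copulas $C$
and $D$. The null hypothesis is $\mathscr H_0:C=D$. Let $\widehat{\bU}_i$ be the
vector of componentwise ranks of $\bm X_i$, divided by $n_1$. The empirical
copula of the first sample is
\[
C_{n_1}(\bu)=\frac1{n_1}\sum_{i=1}^{n_1}\II(\widehat{\bU}_i\le\bu),
\qquad \bu\in[0,1]^d,
\]
and that of the second sample is denoted by $D_{n_2}$.

Given $m\in\mathbb N^+$ and $\bu\in[0,1]^d$, let $\bW$ have independent
components with $mW_\ell\sim\mathsf{Binomial}(m,u_\ell)$. The Bernstein
polynomial of a function $f$ is
\[
B_mf(\bu)=\EE f(\bW).
\]
The symbols $\EE$ and $\Var$ always refer to the binomial variables, with the
data held fixed. The empirical Bernstein copulas are
$C_{n_1,m_1}=B_{m_1}C_{n_1}$ and $D_{n_2,m_2}=B_{m_2}D_{n_2}$. Put
$\bn=(n_1,n_2)$, $\mm=(m_1,m_2)$, $\lambda_{\bn}=n_1/(n_1+n_2)$ and
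$\pool=\lambda_{\bn}C_{n_1,m_1}+(1-\lambda_{\bn})D_{n_2,m_2}$. The statistics of
\citet{LB2023a} are
\begin{align*}
R_{\bn}^{\mm}&=n_2\lambda_{\bn}\int(C_{n_1,m_1}-D_{n_2,m_2})^2\dif\bu,\\
S_{\bn}^{\mm}&=n_2\lambda_{\bn}\int(C_{n_1,m_1}-D_{n_2,m_2})^2\dif\pool,\\
T_{\bn}^{\mm}&=\sqrt{n_2\lambda_{\bn}}\;\|C_{n_1,m_1}-D_{n_2,m_2}\|,
\end{align*}
where the integrals and the supremum norm $\|\cdot\|$ are over $[0,1]^d$. All
two-sample limits are taken as $\min(n_1,n_2)\to\infty$ with
$\lambda_{\bn}\to\lambda\in(0,1)$. The arrow $\rightsquigarrow$ stands for weak
convergence, which for processes takes place in $\ell^\infty([0,1]^d)$ or a
product of such spaces.

The smoothness conditions come from \citet{Segers2012}. The main theorem needs
only the first. The second is weaker than its counterpart in \citet{LB2023a},
since it leaves the mixed derivatives free.

\begin{assumption}\label{ass:1}
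For each $\ell$, the derivatives $\dot C_\ell=\partial C/\partial u_\ell$ and
$\dot D_\ell=\partial D/\partial u_\ell$ exist and are continuous on
$V_\ell=\{\bu\in[0,1]^d:0<u_\ell<1\}$.
\end{assumption}

\begin{assumption}\label{ass:2}
There is a constant $K$ such that, for each $\ell$, the derivatives
$\partial^2C/\partial u_\ell^2$ and $\partial^2D/\partial u_\ell^2$ exist on
$V_\ell$, are continuous there, and are at most $K/\{u_\ell(1-u_\ell)\}$ in
absolute value.
\end{assumption}

Set $\dot C_\ell=0$ outside $V_\ell$. A copula is nondecreasing and
$1$-Lipschitz in each variable, so $0\le\dot C_\ell\le1$. Write
$\bu^\ell=(1,\dots,1,u_\ell,1,\dots,1)$, and let $\mathcal E_0$ be the space of
continuous functions $g$ on $[0,1]^d$ such that $g(\bu^\ell)=0$ whenever
$u_\ell\in\{0,1\}$. For $g\in\mathcal E_0$ define
\[
L_Cg(\bu)=g(\bu)-\sum_{\ell=1}^d\dot C_\ell(\bu)\,g(\bu^\ell).
\]
Under Assumption~\ref{ass:1} this function is continuous, because $g(\bu^\ell)$
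vanishes wherever the bounded factor $\dot C_\ell$ may be discontinuous.

Let $\BB_C$ be the centred Gaussian process with continuous paths and covariance
$C(\bu\wedge\bv)-C(\bu)C(\bv)$. Its variance at $\bu^\ell$ is
$u_\ell(1-u_\ell)$, so its paths can be taken in $\mathcal E_0$. Define $L_D$
and $\BB_D$ likewise, with $\BB_D$ independent of $\BB_C$, and put
$\CC=L_C\BB_C$ and $\DD=L_D\BB_D$. Finally, let
\[
\CC_{n_1,m_1}=\sqrt{n_1}\,(C_{n_1,m_1}-C),\qquad
\DD_{n_2,m_2}=\sqrt{n_2}\,(D_{n_2,m_2}-D).
\]

\begin{lemma}\label{lem:process}
If Assumption~\ref{ass:1} holds and $n_r/m_r$ is bounded for $r=1,2$, then
$(\CC_{n_1,m_1},\DD_{n_2,m_2})\rightsquigarrow(\CC,\DD)$. In particular,
\[
\FF_{\bn}^{\mm}:=\sqrt{1-\lambda_{\bn}}\,\CC_{n_1,m_1}
-\sqrt{\lambda_{\bn}}\,\DD_{n_2,m_2}
\rightsquigarrow\FF:=\sqrt{1-\lambda}\,\CC-\sqrt\lambda\,\DD .
\]
\end{lemma}

The main theorem follows. It contains Theorem~1 of \citet{LB2023a}, where
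$m_r=cn_r^\alpha$ with $c>0$ and $\alpha\ge1$.

\begin{theorem}\label{thm:main}
If Assumption~\ref{ass:1} holds and $n_r/m_r$ is bounded for $r=1,2$, then,
under $\mathscr H_0$,
\[
(R_{\bn}^{\mm},S_{\bn}^{\mm},T_{\bn}^{\mm})\rightsquigarrow
\Big(\int\FF^2\dif\bu,\ \int\FF^2\dif C,\ \|\FF\|\Big).
\]
\end{theorem}

The same representation gives the almost sure limits in their Theorem~2.

\begin{theorem}\label{thm:alt}
For arbitrary copulas $C$ and $D$, if $m_1,m_2\to\infty$, then almost surely
\[
\frac{R_{\bn}^{\mm}}{n_2}\to\lambda\int(C-D)^2\dif\bu,\qquad
\frac{S_{\bn}^{\mm}}{n_2}\to S(C,D),\qquad
\frac{T_{\bn}^{\mm}}{\sqrt{n_2}}\to\sqrt\lambda\,\|C-D\|,
\]
where $S(C,D)=\lambda\int(C-D)^2\dif\{\lambda C+(1-\lambda)D\}$. Hence
$R_{\bn}^{\mm}$ and $T_{\bn}^{\mm}$ tend to infinity if $C\ne D$, and
$S_{\bn}^{\mm}$ does so if $S(C,D)>0$.
\end{theorem}

\begin{remark}\label{rem:S}
One has $S(C,D)>0$ if $C\neq D$ and one of the two copulas has full support.
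\citet{LB2023a} state that $S_{\bn}^{\mm}$ diverges under every alternative, but
an example in Section~\ref{pf:alt} shows that some condition is needed.
\end{remark}

Under Assumptions~\ref{ass:1}--\ref{ass:2}, \citet{LB2023a} extend their theorem
to $\alpha>3/4$ by means of a bias bound of
\citet[Lemma~3.1]{Kojadinovic2022}. A classical one-dimensional inequality gives
every $\alpha>1/2$.

\begin{lemma}\label{lem:low}
Under Assumptions~\ref{ass:1}--\ref{ass:2}, the conclusions of
Lemma~\ref{lem:process} and Theorem~\ref{thm:main} hold whenever
$m_r/\sqrt{n_r}\to\infty$ for $r=1,2$.
\end{lemma}

\subsection{Paired samples}

Suppose that $n_1=n_2$ and that the pairs $(\bm X_i,\bm Y_i)$ are i.i.d.\ with a
$2d$-dimensional copula $\mathcal C$. In the proofs of the results above,
independence of the samples serves only to obtain the joint convergence of the
two ordinary empirical processes. Donsker's theorem in dimension $2d$ now
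provides this. The results therefore hold with the possibly dependent bridges
$\BB_C(\bu)=\BB_{\mathcal C}(\bu,1,\dots,1)$ and
$\BB_D(\bu)=\BB_{\mathcal C}(1,\dots,1,\bu)$. Smoothness is required of $C$ and
$D$ only.

\section{Multiplier bootstrap}\label{sec:mult}

The limits in Theorem~\ref{thm:main} depend on the unknown copula. Following
\citet{RS2009}, they can be simulated with multipliers; smooth versions of the
method appear in \citet{LB2023b} and \citet{KY2024b}. We consider the version of
\citet{LB2023a} for independent samples.

Fix $H\in\mathbb N^+$. Let $\xi_i^{(h)}$, for $i\le n_1+n_2$ and $h\le H$, be
i.i.d.\ with mean and variance one, and independent of the data. With
$\bar\xi^{(h)}$ the average of $\xi_1^{(h)},\dots,\xi_{n_1}^{(h)}$ and
$\partial_\ell=\partial/\partial u_\ell$, put
\begin{align*}
\GG^{(h)}_{n_1,m_1}(\bu)&=\frac1{\sqrt{n_1}}\sum_{i=1}^{n_1}
(\xi_i^{(h)}-\bar\xi^{(h)})\,\EE\,\II(\widehat{\bU}_i\le\bW),\\
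\CC^{(h)}_{n_1,m_1}(\bu)&=\GG^{(h)}_{n_1,m_1}(\bu)
-\sum_{\ell=1}^d\partial_\ell C_{n_1,m_1}(\bu)\,\GG^{(h)}_{n_1,m_1}(\bu^\ell),
\end{align*}
where $\bW$ has order $m_1$. Define $\DD^{(h)}_{n_2,m_2}$ from the second sample
and the remaining multipliers, and let
\[
\FF_{\bn}^{\mm,(h)}=\sqrt{1-\lambda_{\bn}}\,\CC^{(h)}_{n_1,m_1}
-\sqrt{\lambda_{\bn}}\,\DD^{(h)}_{n_2,m_2}.
\]
The $h$th replicate of a statistic is obtained by substituting
$\FF_{\bn}^{\mm,(h)}$ for $\sqrt{n_2\lambda_{\bn}}\,(C_{n_1,m_1}-D_{n_2,m_2})$.
The p-value is the fraction of replicates that exceed the statistic.

\begin{theorem}\label{thm:mult}
Assume the conditions of Lemma~\ref{lem:process} or of Lemma~\ref{lem:low}, and
let $m_r/n_r$ be bounded for $r=1,2$.
\begin{enumerate}
\item[(i)] Under $\mathscr H_0$, the vector
$(R_{\bn}^{\mm},S_{\bn}^{\mm},T_{\bn}^{\mm})$ and its $H$ replicates converge
jointly in distribution to $H+1$ independent copies of the limit in
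Theorem~\ref{thm:main}.
\item[(ii)] If $C\ne D$, the p-values of $R_{\bn}^{\mm}$ and $T_{\bn}^{\mm}$
tend to zero in probability. So does that of $S_{\bn}^{\mm}$ if $S(C,D)>0$.
\end{enumerate}
\end{theorem}

The range $3/4<\alpha<1$ of \citet{LB2023a} thus becomes $1/2<\alpha\le1$, and
$\alpha=1$ needs Assumption~\ref{ass:1} only. This includes the order
$\lfloor n_r/3\rfloor$ used in their simulations, as well as the empirical beta
copula, for which $m_r=n_r$.

\section{Concluding remarks}\label{sec:concl}

The main theorem rests on two identities, \eqref{eq:mean} and \eqref{eq:disp}
below, followed by the mean value theorem and bounded convergence. In this
argument the binomial law enters only through its mean and variance. The
degenerate choice $\bW=\bu$ is allowed, so the weak convergence of the
unsmoothed empirical copula process, which was the starting point of the earlier
proof, comes out as a special case. The strong approximation and subsampling
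results of \citet{LB2023a} have not been considered here.

\appendix
\section{Proofs of the main results}\label{app}

Besides the continuous mapping, Slutsky and portmanteau theorems, the proof of
Theorem~\ref{thm:main} uses two textbook results.

\smallskip\noindent
\emph{Donsker's theorem} \citep[Section~2.5]{vdVW1996}. If $G_n$ is the
empirical distribution function of $n$ i.i.d.\ vectors whose distribution
function is a copula $C$, then $\sqrt n\,(G_n-C)\rightsquigarrow\BB_C$.

\smallskip\noindent
\emph{Extended continuous mapping theorem} \citep[Theorem~18.11]{vdV1998}. Let
$\mathcal D_n$ and $\mathcal D$ be subsets of a metric space. Let $\psi_n$ and
$\psi$ map them into a second metric space, with $\psi$ continuous. Suppose that
$\psi_n(x_n)\to\psi(x)$ along every subsequence on which $x_n\in\mathcal D_n$
converges to some $x\in\mathcal D$. If $X_n\rightsquigarrow X$, with
$X_n\in\mathcal D_n$ and $X\in\mathcal D$, then
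$\psi_n(X_n)\rightsquigarrow\psi(X)$.

\smallskip
We also use two elementary facts about functions $f_n$ and a continuous function
$f$ on $[0,1]^d$. The first follows from compactness and the second from bounded
convergence.
\begin{enumerate}
\item[(a)] If $f_n(\bu_n)\to f(\bv)$ whenever $\bu_n\to\bv$, then
$\|f_n-f\|\to0$.
\item[(b)] If $\|f_n-f\|\to0$ and random points $\bzeta_n$ tend to $\bv$ in
probability, then $f_n(\bzeta_n)\to f(\bv)$ in $L^2$.
\end{enumerate}

Consider the first sample and write $n,m$ for $n_1,m_1$. We allow $m=\infty$,
meaning that $\bW=\bu$ and $C_{n,\infty}=C_n$. Let
$U_{i\ell}=F_\ell(X_{i\ell})$, where $F_\ell$ is the $\ell$th marginal
distribution function. The vectors $\bU_i$ are i.i.d.\ with distribution
function $C$. Outside a null set, which we discard, they lie in $(0,1)^d$, have
no ties in any coordinate, and have the same ranks as the $\bm X_i$. Let $G_n$
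be their empirical distribution function and let $\GG_n=\sqrt n\,(G_n-C)$.

Define $\bZ=(Z_1,\dots,Z_d)$ by
\[
Z_\ell=\text{the $\lfloor nW_\ell\rfloor$th smallest of }
U_{1\ell},\dots,U_{n\ell},
\]
with $Z_\ell=0$ if $\lfloor nW_\ell\rfloor=0$. Then $\widehat{\bU}_i\le\bW$ if
and only if $\bU_i\le\bZ$, so that
\begin{equation}\label{eq:mean}
C_{n,m}(\bu)=\EE\,G_n(\bZ).
\end{equation}
Moreover, $\lfloor nW_\ell\rfloor/n=G_n(\bZ^\ell)=Z_\ell+\GG_n(\bZ^\ell)/\sqrt n$,
which gives
\begin{equation}\label{eq:disp}
\Delta_\ell:=\sqrt n\,(Z_\ell-u_\ell)
=\sqrt n\,(W_\ell-u_\ell)-\GG_n(\bZ^\ell)-\rho_\ell,
\qquad 0\le\rho_\ell<n^{-1/2}.
\end{equation}

In the next lemma the points $\bU_1,\dots,\bU_n\in(0,1)^d$ are nonrandom, have
no ties, and may change with $n$. The index $n$ runs through any sequence
tending to infinity. The only randomness is that of $\bW$, so every expectation
is a finite sum.

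\begin{lemma}\label{lem:key}
Let $C$ satisfy Assumption~\ref{ass:1} and let $n/m$ be bounded. If
$\|\GG_n-g\|\to0$ for some $g\in\mathcal E_0$, then $\|\CC_{n,m}-L_Cg\|\to0$.
\end{lemma}

\begin{proof}
Let $\bu=\bu_n\to\bv$. By (a), it suffices to show that
$\CC_{n,m}(\bu)\to L_Cg(\bv)$.

In \eqref{eq:disp}, the term $\sqrt n\,(W_\ell-u_\ell)$ has mean zero and
variance $(n/m)u_\ell(1-u_\ell)$, and the other two terms are bounded. Hence
$\Delta_\ell$ is bounded in $L^2$, and so $\bZ\to\bv$ in probability. By (b),
\begin{equation}\label{eq:L2}
\EE\,\GG_n(\bZ)\to g(\bv),\qquad
\Delta_\ell-\sqrt n\,(W_\ell-u_\ell)\to-g(\bv^\ell)\quad\text{in }L^2.
\end{equation}

Move from $\bu$ to $\bZ$ one coordinate at a time and apply the mean value
theorem to $C$ at each step. Since $G_n=C+\GG_n/\sqrt n$,
Equation~\eqref{eq:mean} becomes
\begin{equation}\label{eq:exp}
\CC_{n,m}(\bu)=\EE\,\GG_n(\bZ)+\sqrt n\,\EE\{C(\bZ)-C(\bu)\}
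=\EE\,\GG_n(\bZ)+\sum_{\ell=1}^d\EE\{\dot C_\ell(\bzeta_\ell)\Delta_\ell\}.
\end{equation}
Each $\bzeta_\ell$ lies in the box with opposite corners $\bu$ and $\bZ$, and
therefore tends to $\bv$ in probability.

If $0<v_\ell<1$, then $\dot C_\ell$ is continuous at $\bv$ and bounded, so
$\dot C_\ell(\bzeta_\ell)\to\dot C_\ell(\bv)$ in $L^2$. The Cauchy--Schwarz
inequality and \eqref{eq:L2} give
\[
\EE\{\dot C_\ell(\bzeta_\ell)\Delta_\ell\}
=\dot C_\ell(\bv)\,\EE\Delta_\ell+o(1)\to-\dot C_\ell(\bv)\,g(\bv^\ell).
\]
If $v_\ell\in\{0,1\}$, then $(n/m)u_\ell(1-u_\ell)\to0$ and $g(\bv^\ell)=0$, so
$\Delta_\ell\to0$ in $L^2$ by \eqref{eq:L2}. As $0\le\dot C_\ell\le1$, the
$\ell$th summand tends to $0=-\dot C_\ell(\bv)g(\bv^\ell)$. Thus the right-hand
side of \eqref{eq:exp} tends to $L_Cg(\bv)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:process}}

By Donsker's theorem and independence, the ordinary empirical processes of the
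two samples converge jointly to
$(\BB_C,\BB_D)\in\mathcal E_0\times\mathcal E_0$. The function $\GG_n$
determines the set $\{\bU_1,\dots,\bU_n\}$, and hence $\CC_{n,m}$. So
$(\CC_{n_1,m_1},\DD_{n_2,m_2})$ is the image of the pair of empirical processes
under a deterministic map, defined on the set of their possible values.
Lemma~\ref{lem:key}, applied to each sample, says that these maps satisfy the
hypothesis of the extended continuous mapping theorem, with the bounded linear
limit map $(g,g')\mapsto(L_Cg,L_Dg')$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

For a continuous function $f$ and a distribution function $Q$ on $[0,1]^d$, let
\[
\Phi(f,Q)=\Big(\int f^2\dif\bu,\ \int f^2\dif Q,\ \|f\|\Big).
\]
This map is continuous for uniform convergence. Indeed, if $f_k\to f$ and
$Q_k\to Q$ uniformly, then the measures $Q_k$ converge weakly to $Q$, and
\[
\Big|\int f_k^2\dif Q_k-\int f^2\dif Q\Big|
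\le\|f_k^2-f^2\|+\Big|\int f^2\dif Q_k-\int f^2\dif Q\Big|\to0.
\]

Next, $C_{n,m}(\bu)=n^{-1}\sum_i\prod_\ell\EE\,\II(\widehat U_{i\ell}\le W_\ell)$,
and the $\ell$th factor increases continuously from $0$ to $1$ with $u_\ell$.
Thus $C_{n,m}$ is a distribution function, and so is $\pool$.

Under $\mathscr H_0$, the identity $n_2\lambda_{\bn}=n_1(1-\lambda_{\bn})$ shows
that $(R_{\bn}^{\mm},S_{\bn}^{\mm},T_{\bn}^{\mm})=\Phi(\FF_{\bn}^{\mm},\pool)$.
Lemma~\ref{lem:process} gives $\FF_{\bn}^{\mm}\rightsquigarrow\FF$ and
$\|\pool-C\|\to0$ in probability. By the Slutsky and continuous mapping
theorems, $\Phi(\FF_{\bn}^{\mm},\pool)\rightsquigarrow\Phi(\FF,C)$. \qed

\subsection{Proof of Theorem~\ref{thm:alt}}\label{pf:alt}

Equations~\eqref{eq:mean}--\eqref{eq:disp} and the Lipschitz property of $C$
yield
\[
|C_{n,m}(\bu)-C(\bu)|\le\|G_n-C\|+\sum_{\ell=1}^d\EE|Z_\ell-u_\ell|
\le(d+1)\|G_n-C\|+\frac d{2\sqrt m}+\frac dn .
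\]
By the Glivenko--Cantelli theorem, $\|G_n-C\|\to0$ almost surely. The second
sample is treated in the same way. It remains to apply the continuous map $\Phi$
to $(C_{n_1,m_1}-D_{n_2,m_2},\pool)$. \qed

\medskip\noindent
\emph{Example for Remark~\ref{rem:S}.} Let $\Theta$ be uniform on the unit
sphere of $\mathbb R^3$, and let $a_1,a_2,a_3$ be unit vectors with sum zero.
The variables $(1+\langle\Theta,a_\ell\rangle)/2$ are uniform on $[0,1]$. Their
copula $C$ is carried by a disc in the plane $\Pi=\{u_1+u_2+u_3=3/2\}$, where it
has a planar density bounded away from zero. Let $\delta_\ell$ denote
differentiation in $\Pi$ along the lines $u_\ell=\text{const}$. Add
$\delta_1\delta_2\delta_3\varphi$ to the density, where $\varphi\ne0$ is smooth,
compactly supported inside the disc, and scaled to keep the sum nonnegative. The
added term is nonzero and integrates to zero along each of these lines, so we
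obtain a copula $D\ne C$. For both copulas, the conditional law given
$u_\ell\in(0,1)$ is weakly continuous in $u_\ell$, and the other two coordinates
have no atoms under it. Hence Assumption~\ref{ass:1} holds.

Both $C$ and $D$ vanish on and below $\Pi$, so $S(C,D)=0$ and
$|C(\bu)-D(\bu)|\le|u_1+u_2+u_3-3/2|$. Now $C_{n,n}$ is an average of $n$
product laws, of which the $i$th has beta margins with means
$n\widehat U_{i\ell}/(n+1)$ and variances below $1/n$. Since $\bU_i\in\Pi$ and
$|\widehat U_{i\ell}-U_{i\ell}|\le\|G_n-C\|$, we get
$\int(C-D)^2\dif C_{n,n}=O_p(1/n)$, and similarly for the second sample. For
$m_r=n_r$, Lemma~\ref{lem:process} then gives
\[
S_{\bn}^{\mm}\le2\|\FF_{\bn}^{\mm}\|^2
+2n_2\lambda_{\bn}\int(C-D)^2\dif\pool=O_p(1).
\]

\subsection{Proof of Lemma~\ref{lem:low}}\label{pf:low}

It is enough to extend Lemma~\ref{lem:key} to the case $m/\sqrt n\to\infty$,
because the subsequent arguments use no other condition on $m$. Write
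\[
\CC_{n,m}=B_m\CC_{n,\infty}+\sqrt n\,(B_mC-C).
\]
Lemma~\ref{lem:key} with $m=\infty$ gives $\|\CC_{n,\infty}-L_Cg\|\to0$. By (b)
and (a), the first term also tends uniformly to $L_Cg$.

For the second term we use a classical estimate
\citep[see][Chapter~10]{DL1993}, whose proof we recall. Let $f$ be continuous on
$[0,1]$ and twice continuously differentiable on $(0,1)$, with
$t(1-t)|f''(t)|\le K$. For $u,w\in(0,1)$ and $t$ between them,
\[
\frac{|w-t|}{t(1-t)}\le\frac{|w-u|}{u(1-u)}.
\]
Indeed, if $u\le t\le w$, both $1/t$ and $(w-t)/(1-t)$ decrease in $t$, and the
other case is symmetric. Hence
\[
|f(w)-f(u)-f'(u)(w-u)|=\Big|\int_u^w(w-t)f''(t)\dif t\Big|
\le\frac{K(w-u)^2}{u(1-u)},
\]
and the bound extends to $w\in\{0,1\}$ by continuity. Taking binomial
expectations gives $|B_mf(u)-f(u)|\le K/m$, which is trivial for
$u\in\{0,1\}$. The components of $\bW$ are independent, so we may apply this to
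one coordinate at a time and obtain $\|B_mC-C\|\le dK/m$. The second term is
therefore at most $dK\sqrt n/m$, which tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:mult}}

Let $\beta_n^{(h)}(\bu)=n^{-1/2}\sum_{i\le n}(\xi_i^{(h)}-\bar\xi^{(h)})
\II(\bU_i\le\bu)$. As in \eqref{eq:mean}, we have
$\GG_{n,m}^{(h)}(\bu)=\EE\,\beta_n^{(h)}(\bZ)$. The multiplier central limit
theorem for the ordinary empirical process states that
$(\GG_n,\beta_n^{(1)},\dots,\beta_n^{(H)})$ converges weakly to $H+1$
independent copies of $\BB_C$. Finite variance is enough here. To see this,
write $\beta_n^{(h)}=\gamma_n-\gamma_n(1,\dots,1)G_n$, where
$\gamma_n(\bu)=n^{-1/2}\sum_{i\le n}(\xi_i^{(h)}-1)\II(\bU_i\le\bu)$. This
empirical process is indexed by a Vapnik--Chervonenkis class with a
square-integrable envelope, and so converges to a tight Gaussian limit
\citep[Theorems~2.5.2 and~2.6.7, Lemma~2.6.18]{vdVW1996}. Its covariance is
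$C(\bu\wedge\bv)$, and it is uncorrelated with $\GG_n$ and across $h$.

Return to the deterministic setting of Lemma~\ref{lem:key}. Suppose that
$\GG_n\to g$ and $\beta_n^{(h)}\to b$ uniformly, with $g,b\in\mathcal E_0$. We
claim that $\CC_{n,m}^{(h)}\to L_Cb$ uniformly. Let $\bu=\bu_n\to\bv$. Since
$m\to\infty$, Equation~\eqref{eq:disp} shows that $\bZ\to\bv$ in probability. By
(b), $\GG_{n,m}^{(h)}(\bu)\to b(\bv)$, and in the same way
$\GG_{n,m}^{(h)}(\bu^\ell)\to b(\bv^\ell)$. The last limit is zero if
$v_\ell\in\{0,1\}$. By (a), it therefore suffices to show that
$\partial_\ell C_{n,m}(\bu)$ is bounded, and that it tends to $\dot C_\ell(\bv)$
if $0<v_\ell<1$. These are the two conditions that appear in
\citet[Proposition~3.2]{Segers2012}.

Differentiating the binomial weights gives the standard formulas
\begin{equation}\label{eq:der}
\partial_\ell B_mf(\bu)=m\,\EE\{f(\bW'+\bm e_\ell/m)-f(\bW')\}
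=\frac{m\,\EE\{(W_\ell-u_\ell)f(\bW)\}}{u_\ell(1-u_\ell)},
\end{equation}
the second for $0<u_\ell<1$. Here $\bm e_\ell$ is the $\ell$th unit vector, and
$\bW'$ is defined like $\bW$ except that
$mW'_\ell\sim\mathsf{Binomial}(m-1,u_\ell)$. The margins of $C_n$ are
$t\mapsto\lfloor nt\rfloor/n$, so the first formula gives
$0\le\partial_\ell C_{n,m}\le1+m/n$.

Now let $0<v_\ell<1$. The first formula, the mean value theorem and bounded
convergence give $\partial_\ell B_mC(\bu)\to\dot C_\ell(\bv)$. The second
formula with $f=C_n-C$ and the Cauchy--Schwarz inequality give
\[
\{\partial_\ell C_{n,m}(\bu)-\partial_\ell B_mC(\bu)\}^2
\le\frac mn\cdot\frac{\Var\CC_{n,\infty}(\bW)}{u_\ell(1-u_\ell)}.
\]
This tends to zero, because $\CC_{n,\infty}(\bW)$ converges in $L^2$ to the
constant $L_Cg(\bv)$ by Lemma~\ref{lem:key} and (b). The claim is proved.

Combine the claim with Lemma~\ref{lem:key}, or with its extension in
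Section~\ref{pf:low}, for both samples. By the extended continuous mapping
theorem, $(\FF_{\bn}^{\mm},\FF_{\bn}^{\mm,(1)},\dots,\FF_{\bn}^{\mm,(H)})$
converges weakly to $H+1$ independent copies of $\FF$, whether or not $C=D$.
Applying $\Phi$ as in Section~\ref{pf:main} proves (i). The replicates are
bounded in probability in all cases, so (ii) follows from
Theorem~\ref{thm:alt}. \qed

\end{document}
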